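# A Sharp Series-Length Threshold for Spurious Local Minima in Banded Matrix-Variate Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Banded matrix-variate autoregressions are fitted by iterating least squares on a nonconvex loss, and the available guarantees rely on a good initial estimator. We ask how long the series must be for the initial value not to matter. The answer is an explicit integer that does not grow with the dimension $p$. For Gaussian models with bandwidths $k_1,k_2$ and well-conditioned local covariances, $2k_1+2k_2+5$ transitions suffice for the loss to have a single local minimum, up to scaling, with probability tending to one. This number is sharp under a generic nondegeneracy condition. With one transition fewer, the probability of a spurious local minimum stays away from both zero and one. With two, three or four fewer, the number of spurious local minima is at least of order $p^{1/2}$, $p$ or $p^{3/2}$, respectively.

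*Key words and phrases:* Band, Iterated least squares, Matrix time series, Phase transition, Spurious local minima.

## 1 Introduction

Data recorded repeatedly on a spatial grid form a matrix-variate time series, and the grid is often large while the series is short. The bilinear autoregression of Chen et al. (2021) describes such data through one coefficient matrix for the rows and one for the columns. Hsu et al. (2021) and Jiang et al. (2024) take both matrices to be banded, as Guo et al. (2016) did for vector series. Each transition then supplies about $p^2$ observations for $O(p)$ parameters.

The least-squares loss, however, is not convex. Chen et al. (2021) give conditions under which it has finitely many local minima. Jiang et al. (2024) start their banded iteration from an unrestricted estimator, which they show to be consistent when the length $T$ satisfies $p^3/T\to0$. For penalized versions, Xu et al. (2026) prove convergence to a stationary point, and obtain statistical guarantees from a consistent start. Yet in Tables S1 and S9 of Jiang et al. (2024), changing the start does not change the banded estimate. This suggests asking for which $T$ the banded loss has only one local minimum.

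The loss is a rank-one matrix recovery problem, but the general theory of such problems does not answer the question. Spurious minima are absent when the restricted condition number is below 3; see Zhang et al. (2019), Zhang et al. (2021) and McRae and Zhang (2026). McRae (2026) relaxes the upper isometry bound but retains a lower one, which fails here for every fixed $T$. Without a lower bound, Ge et al. (2016) use a penalty, and Li et al. (2016) a clipping step, to keep the factors from concentrating on a few coordinates. It is also known that missing entries or unequal weights can create barriers and local minima (Dai et al., 2011; Gillis and Glineur, 2011). Our construction of spurious minima is related to that phenomenon.

This paper makes three contributions. First, we show that the unpenalized loss has no spurious local minimum once $T\ge2k_1+2k_2+5$. The main step is that second-order critical points cannot concentrate on a few rows, which is the kind of implicit regularization raised for matrix completion in Remark 1.8 of McRae (2026). Second, we construct spurious minima at the four preceding values of $T$, so the threshold is exact. Finally, under a mild restriction on the shape, we deduce that above the threshold iterated least squares finds the global minimizer from almost every start.

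Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Proofs are in the Supplementary Material. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $'$ for transposition. The positive constants $c,C$ do not depend on $p$ and may change from line to line.

## 2 Model and Methodology

### 2.1 Setting

We observe $Y_0,\dots,Y_T$ from the stationary model
$$Y_t=A_*Y_{t-1}B_*'+E_t,\qquad Y_t=(y_{ijt})\in\mathbb R^{p_1\times p_2}.$$
We fit matrices $A$ and $B$ with fixed bandwidths $k_1,k_2\ge1$, which are at least those of $A_*$ and $B_*$. Put
$$p=\max(p_1,p_2),\qquad m=T-2k_1-2k_2 .$$

Let $I_i=\{l\le p_1:|l-i|\le k_1\}$ and $J_j=\{l\le p_2:|l-j|\le k_2\}$. Let $a_i\in\mathbb R^{I_i}$ and $b_j\in\mathbb R^{J_j}$ hold the free entries of row $i$ of $A$ and row $j$ of $B$. Stack these blocks into $a$ and $b$. Then $ab'$ is a rearrangement of the free entries of $B\otimes A$.

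The *patch* of site $(i,j)$ consists of the submatrices $X_{ijt}=Y_{t-1}[I_i,J_j]$, $1\le t\le T$. The site is *interior* if these have size $(2k_1+1)\times(2k_2+1)$. Define the $T$-vectors
$$y_{ij}=T^{-1/2}(y_{ijt})_{t=1}^T,\qquad \chi_{ij}(u,v)=T^{-1/2}(u'X_{ijt}v)_{t=1}^T .$$
The loss is
$$L(a,b)=\frac1T\sum_{t=1}^T\|Y_t-AY_{t-1}B'\|_F^2=\sum_{i,j}|y_{ij}-\chi_{ij}(a_i,b_j)|^2=L_0-2a'Mb+Q(ab').$$
Here $L_0=L(0,0)$, the matrix $M$ has blocks $M_{ij}=T^{-1}\sum_ty_{ijt}X_{ijt}$, and $Q(U)=Q(U,U)$ with
$$Q(U,V)=T^{-1}\sum_{i,j,t}\langle X_{ijt},U_{ij}\rangle\langle X_{ijt},V_{ij}\rangle .$$
Bars denote expectations, so $\langle\bar M,U\rangle=\bar Q(a_*b_*',U)$.

The *weight* of a site is
$$w_{ij}=\min_{|u|=|v|=1}|\chi_{ij}(u,v)|^2 ,$$
and $w_{\min}=\min_{i,j}w_{ij}$. Since $Q(ab')\ge w_{\min}|a|^2|b|^2$, the loss is coercive in $ab'$ when $w_{\min}>0$.

A *second-order critical point* has zero gradient and positive semidefinite Hessian. We call $L$ *benign* if it attains its minimum and all its second-order critical points give the same $ab'$. A local minimum is *spurious* if it is not global. Local minima are counted by their products $ab'$.

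### 2.2 Iterated Least-Squares Estimation

We consider the iteration of Jiang et al. (2024), with the bandwidths held fixed and an arbitrary start.

**Algorithm 1.**

1. Choose a banded $B^{(0)}\ne0$.
2. For $n\ge1$, minimize $L$ over $A$ given $B^{(n-1)}$ to obtain $A^{(n)}$, and then over $B$ given $A^{(n)}$ to obtain $B^{(n)}$.

The roles of $A$ and $B$ may be exchanged. Normalizing a factor between steps does not affect the products $B^{(n)}\otimes A^{(n)}$.

## 3 Theoretical Properties

### 3.1 Regularity Conditions

Suppose $m\ge1$. For an interior site $s=(i_0,j_0)$ and unit vectors $u,v$, consider the single-site regressions along its column and row,
$$\hat x_i=\arg\min_x|y_{ij_0}-\chi_{ij_0}(x,v)|,\qquad \hat z_j=\arg\min_z|y_{i_0j}-\chi_{i_0j}(u,z)| .$$
They are integrable by (S1.2) below. Stack them into $\hat x,\hat z$ and put
$$h_s(u,v)=(\mathbb E\hat x)'\bar M(\mathbb E\hat z)/(p_1p_2).$$

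- **A1.** The vectors $\operatorname{vec}(E_t)$ are independent $N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[c,C]$, and $\min(p_1,p_2)\ge cp$.
- **A2.** $\|A_*\|_2\|B_*\|_2\le\rho$ for a constant $\rho<1$, and $\|A_*\|_F=\|B_*\|_F\ge c\sqrt p$.
- **A3.** There are a constant $\kappa<3$ and symmetric matrices $P_i,R_j$ with eigenvalues in $[c,C]$ such that, for all $i,j,U$,
$$\|P_iUR_j\|_F^2\le\mathbb E\langle X_{ij1},U\rangle^2\le\kappa\|P_iUR_j\|_F^2 .$$
- **A4.** At least $cp^2$ interior sites satisfy $\max_{u,v}|h_s(u,v)|\ge c$.

The equality in A2 only fixes the scale. Condition A3 says that each patch covariance is close to a Kronecker product, and it is used only to exclude spurious minima. Condition A4 is used only to construct them. It says that the small-sample bias of the single-site regressions does not cancel the signal.

**Proposition 1.** *Let A1–A2 hold with $\Sigma=I$.*

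*(a) If $\rho^2<2/3$, then A3 holds.*

*(b) Fix $m\ge1$. Let $A_*,B_*$ be, up to the scaling in A2, banded Toeplitz matrices with fixed coefficient vectors $\alpha,\beta$ whose symbols satisfy $\|\hat\alpha\|_\infty\|\hat\beta\|_\infty<1$. Then A4 holds for Lebesgue-almost every such $(\alpha,\beta)$.*

### 3.2 Asymptotic Properties

All limits are taken as $p\to\infty$. We begin with the weights.

**Proposition 2.** *Let A1–A2 hold and fix $T$. Then $w_{\min}\to0$ in probability. If $m\ge1$, then $w_{\min}>0$ almost surely. If $m\le0$, then $\mathbb P(w_{\min}=0)\to1$.*

Thus the loss is coercive from $T=2k_1+2k_2+1$ onwards, but it has no uniform lower isometry bound at any fixed $T$. Four more transitions nevertheless make it benign.

**Theorem 3.1.** *Let A1–A3 hold and let $T\ge2k_1+2k_2+5$, where $T$ may be fixed or depend on $p$. Then $L$ is benign with probability tending to one, and its minimizer satisfies*
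$$\|\hat B\otimes\hat A-B_*\otimes A_*\|_F/\|B_*\otimes A_*\|_F\to0\quad\text{in probability.}$$

**Theorem 3.2.** *Let A1, A2 and A4 hold, and let $T=2k_1+2k_2+m$ with $m\in\{1,2,3\}$. With probability tending to one, $\min L\le L_0-cp^2$ and $L$ has at least $cp^{2-m/2}$ local minima satisfying*
$$L(a,b)\ge L_0-Cp,\qquad \frac{|a'a_*|}{|a||a_*|}+\frac{|b'b_*|}{|b||b_*|}\le Cp^{-1/2}.\tag{3.1}$$
*On the same event, there is a nonempty open set of starts from which all iterates of Algorithm 1 satisfy (3.1).*

**Theorem 3.3.** *Let A1–A4 hold and let $T=2k_1+2k_2+4$. Then*
$$\liminf\mathbb P(L\text{ is benign})>0,\qquad\liminf\mathbb P(L\text{ has a spurious local minimum})>0 .$$

**Remark 3.1.** (i) The proofs show that the critical size of $w_{\min}$ is of order $1/p$. A site has weight below $1/p$ with probability of order $p^{-m/2}$, because $(u,v)$ has $2k_1+2k_2$ degrees of freedom with which to make $T$ numbers small. There are about $p^2$ sites, so the balance occurs at $m=4$.

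(ii) For tridiagonal coefficients, spurious minima are abundant when $T=5,6,7$, occur with nontrivial probability when $T=8$, and disappear when $T\ge9$. The threshold depends on the fitted bandwidths, not the true ones.

**Corollary 3.1.** *Under the conditions of Theorem 3.1, suppose that $(p_1-p_2)(k_1-k_2)\ge0$, as holds when $p_1=p_2$ or $k_1=k_2$. With probability tending to one, Algorithm 1 gives $B^{(n)}\otimes A^{(n)}\to\hat B\otimes\hat A$ from Lebesgue-almost every start, whichever factor is updated first.*

## 4 Concluding Remarks

In a well-conditioned banded model, the number of transitions needed to remove spurious minima depends only on the bandwidths. The obstruction just below this number is local: one nearly degenerate patch is enough to create a spurious minimum.

Our results assume Gaussian innovations, comparable dimensions and fixed bandwidths. We do not classify the local minima in the noncoercive range $T\le2k_1+2k_2$, and Corollary 3.1 does not bound the number of iterations.

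# Supplementary Material

## S1 Proofs

Conditions A1–A2 are assumed throughout. They imply that the blocks of $a_*$, $b_*$ and $\bar M$ are bounded. They also imply that the spectral density of $\operatorname{vec}(Y_t)$ has eigenvalues in $[c,C]$. Hence so does the covariance matrix of the whole sample, uniformly in $T$. In particular $c\|U\|_F^2\le\bar Q(U)\le C\|U\|_F^2$. We use two further consequences.

**(G1)** The squared covariances between one entry of the sample and all entries sum to at most $C$.

**(G2)** We may write $Y_t=\tilde Y_t+\tau W_t$, where $\tau>0$ is a constant and $W$ is a standard Gaussian array independent of $\tilde Y$. Given $\tilde Y$, disjoint patches are independent. For fixed $T$, we have $\sum_t\|\tilde Y_t\|_F^2\le Cp^2$ with probability tending to one. On that event, among any $cp^2$ disjoint patches, at least half have $\tilde Y$-part of norm at most $C$.

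**Lemma S1.** *Fix $T$, and let $G_1,\dots,G_T$ be jointly Gaussian $n_1\times n_2$ matrices with arbitrary mean and joint covariance at least $cI$. If $d=T-n_1-n_2+2\ge1$, then*
$$\mathbb P\Big(\min_{|u|=|v|=1}\sum_t(u'G_tv)^2\le\varepsilon^2\Big)\le C\varepsilon^d,$$
*where $C$ does not depend on the mean.*

*Proof.* The minimum is the squared distance from $G$ to the semialgebraic set
$$\mathcal V=\{G:\text{ for some unit }u,v,\ u'G_tv=0\text{ for all }t\}.$$
This set is a union of an $(n_1+n_2-2)$-parameter family of subspaces of codimension $T$. Hence it and its Zariski closure have codimension at least $d$.

By Wongkew (1993), for $\varepsilon\le1$ the $\varepsilon$-neighborhood of a fixed real algebraic set of codimension at least $d$ meets every unit cube in volume at most $C\varepsilon^d$. By splitting off an independent summand as in (G2), we may assume that the covariance is $cI$. The suprema of the density over the unit lattice cubes then have a sum bounded uniformly in the mean. ∎

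**Lemma S2.** *Let $m\ge4$.*

*(a) For each $K>0$, $\mathbb P(w_{\min}\ge K/p)$ tends to one if $m\ge5$, and has positive lower limit if $m=4$.*

*(b) For each $\delta>0$ there are $K>0$ and $\eta\in(0,1)$ such that, outside an event of probability $o(1)$, $w_{\min}\ge K/p$ implies*
$$\max_j\sum_iw_{ij}^{-1}1\{w_{ij}\le\eta\}\le\delta p,\qquad\max_i\sum_jw_{ij}^{-1}1\{w_{ij}\le\eta\}\le\delta p .$$

*Proof.* We condition on $\tilde Y$ throughout. If $m=4$, Lemma S1 gives $\mathbb P(w_{ij}\le x)\le Cx^2$.

If $m\ge5$, take $\lfloor T/T_0\rfloor$ disjoint groups of $T_0=2k_1+2k_2+5$ times. Then $w_{ij}$ is at least half the average of the weights computed from these groups. Lemma S1 and convexity give $\mathbb Ew_{ij}^{-9/4}\le C$. Thus $\mathbb P(w_{ij}\le x)\le Cx^{9/4}$, uniformly in $T$.

(a) For $m\ge5$, use a union bound. For $m=4$, each event $\{w_{ij}<K/p\}$ has probability at most $q=CK^2p^{-2}$, and the dependency graph has bounded degree. By the Lovász local lemma (Alon and Spencer, 2008, Lemma 5.1.1), the probability that none occurs is at least $(1-2q)^{p_1p_2}$ for large $p$.

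(b) Split a column into $D=2k_1+1$ residue classes. The weights within a class are independent.

The probability that some class of some column contains two weights below $p^{-0.9}$ is at most $Cp^3p^{-3.6}=o(1)$. Otherwise, on $\{w_{\min}\ge K/p\}$, such weights contribute at most $Dp/K\le\delta p/2$ for large $K$.

The variables $w_{ij}^{-1}1\{p^{-0.9}\le w_{ij}\le\eta\}$ are bounded by $p^{0.9}$ and have mean at most $C\eta$. For small $\eta$, Chernoff's bound shows that their sum over a class exceeds $\delta p/(2D)$ with probability at most $\exp(-cp^{0.1})$. Take a union bound, and treat the rows in the same way. ∎

**Lemma S3.** *Let $\xi_{ij}=|y_{ij}|^2+T^{-1}\sum_t\|X_{ijt}\|_F^2$. The following hold with probability tending to one, uniformly in $T$.*

*(a) Every row sum and column sum of $(\xi_{ij}^2)$, and hence of $(\xi_{ij})$, is at most $Cp$.*

*(b) $\|M-\bar M\|_2\le p^{0.9}$ and, for all $x,\tilde x,z,\tilde z$,*
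$$|(Q-\bar Q)(xz',\tilde x\tilde z')|\le p^{0.9}\Big(\sum_i|x_i|^2|\tilde x_i|^2\Big)^{1/2}\Big(\sum_j|z_j|^2|\tilde z_j|^2\Big)^{1/2}.$$

*(c) For all $x,z$, $|(Q-\bar Q)(xb_*')|\le p^{0.9}|x|^2$ and $|(Q-\bar Q)(a_*z')|\le p^{0.9}|z|^2$.*

*Proof.* (a) The quantity $(\sum_j\xi_{ij}^2)^{1/4}$ is a $C$-Lipschitz seminorm of the sample with mean at most $Cp^{1/4}$. Apply Gaussian concentration and a union bound.

(b) Fix a time and a choice of offsets within the bands. Let $\omega_{ij}$ be the centered product of the two corresponding entries of $(X_{ijt},y_{ijt})$, taken to be zero if an offset is out of range. Then
$$\mathbb E\operatorname{tr}\{(\omega\omega')^2\}=\sum_{i,l,j,n}\mathbb E\,\omega_{ij}\omega_{lj}\omega_{ln}\omega_{in}.$$
In each term of Wick's formula, a variable in $\omega_{ij}$ is paired with one in another factor. By (G1) and the Cauchy–Schwarz inequality, the sum is at most $Cp^{7/2}$. So $\mathbb E\|\omega\|_2\le Cp^{7/8}$, and the same bound holds after averaging over $t$.

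Now $M-\bar M$ consists of boundedly many such averages. Also $(Q-\bar Q)(xz',\tilde x\tilde z')$ is a sum of boundedly many expressions $\sum_{i,j}x_{ir}\tilde x_{i\tilde r}\,\omega_{ij}\,z_{jq}\tilde z_{j\tilde q}$, with $\omega$ such an average. Markov's inequality gives (b).

(c) The form $x\mapsto(Q-\bar Q)(xb_*')$ is block diagonal with $O(p)$ nonzero entries. Each entry is a centered Gaussian quadratic form of variance $O(p)$, so its fourth moment is $O(p^2)$. The failure probability is $O(p\cdot p^2/p^{3.6})$. The other form is treated in the same way. ∎

On the event of Lemma S3,
$$a_*'Mb_*\ge cp^2,\qquad L(a_*,b_*)=L_0-\bar Q(a_*b_*')+O(p^{1.9})\le L_0-cp^2.\tag{S1.1}$$

The next lemma is a special case of Corollary 1 of Zhang et al. (2021). We include a short proof.

**Lemma S4.** *Let $n_1,n_2\le2$, and let $\Gamma$ be a self-adjoint operator on $\mathbb R^{n_1\times n_2}$ with spectrum in $[1,\kappa]$, where $\kappa<3$. Let $S$ have rank one. If $a,b\ne0$ form a second-order critical point of $\langle S-ab',\Gamma(S-ab')\rangle$, then $ab'=S$.*

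*Proof.* If $\min(n_1,n_2)=1$, the first-order condition suffices. Otherwise, rescale and choose orthonormal bases so that $a=b=\sqrt\sigma e_1$. Suppose $\Delta=S-ab'\ne0$.

The first-order condition gives $\Gamma\Delta=re_2e_2'$. With $n=S_{22}$ we have $rn=\langle\Delta,\Gamma\Delta\rangle>0$, and we may take $r,n>0$. The second-order condition in the direction $(e_2,e_2)$ gives $r\le\kappa\sigma$. Also $r^2=\|\Gamma\Delta\|_F^2\le\kappa rn$. Thus $\mu=r/\kappa\le\min(\sigma,n)$.

Since $|S_{12}S_{21}|=|S_{11}|n$,
$$\|\Delta\|_F^2\ge n^2+2\mu|S_{11}|+(\mu-|S_{11}|)_+^2\ge n^2+\mu^2.$$
Finally, $(\kappa-\Gamma)(\Gamma-1)\succeq0$ yields
$$(\kappa+1)rn\ge r^2+\kappa\|\Delta\|_F^2\ge(1+\kappa^{-1})r^2+\kappa n^2\ge2\sqrt{\kappa+1}\,rn .$$
This forces $\kappa\ge3$. ∎

**Lemma S5.** *Let A3 hold and let $m\ge4$. There is a constant $K$ such that, outside an event of probability $o(1)$, $w_{\min}\ge K/p$ implies that $L$ is benign and that its minimizer satisfies $\|ab'-a_*b_*'\|_F=o(p)$.*

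*Proof.* Work on the event of Lemma S3. With $V=xb'+az'$, write
$$L(a+tx,b+tz)=L(a,b)+2t\ell_1+t^2\ell_2+O(t^3),$$
where
$$\ell_1=Q(ab',V)-\langle M,V\rangle,\qquad\ell_2=Q(V)+2Q(ab',xz')-2x'Mz.$$
Let $(a,b)$ be a second-order critical point, so that $\ell_1=0$ and $\ell_2\ge0$ for all $(x,z)$.

*Step 1: the blocks of $a$ and $b$ are bounded.* Take $(x,z)=(a_*,b_*)$. Lemma S3(a) gives
$$Q(V)\le Cp(|a|^2+|b|^2),\qquad |Q(ab',a_*b_*')|\le C\sum_{i,j}\xi_{ij}|a_i||b_j|\le Cp|a||b|.$$
By (S1.1), $|a|^2+|b|^2\ge cp$. This applies to every rescaling $(\lambda a,b/\lambda)$, so $|a||b|\ge c_0p$. Rescale so that $|a|=|b|$.

The first-order condition makes $a_i$ a least-squares coefficient for row $i$. A fitted vector is no longer than its response, so
$$|a_i|^2\sum_jw_{ij}|b_j|^2\le\sum_j|\chi_{ij}(a_i,b_j)|^2\le\sum_j|y_{ij}|^2\le C_0p .$$
The same bound holds for columns. Put $\mu_i=|a_i|^2/|a|^2$, $\pi_l=|b_l|^2/|b|^2$ and $C_1=C_0/c_0^2$. Jensen's inequality gives
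$$\mu_i\le\frac{C_1}{p\sum_l\pi_lw_{il}}\le\frac{C_1}p\sum_l\frac{\pi_l}{w_{il}} .$$

Apply Lemma S2(b) with $\delta=1/(4C_1)$. This determines $K$ and $\eta$. For any column $j$, the set $\mathcal S=\{i:w_{ij}\le\eta^2\}$ has at most $\eta^2\delta p$ elements. Hence
$$\sum_{i\in\mathcal S}\mu_i\le\frac{C_1}p\max_l\sum_{i\in\mathcal S}w_{il}^{-1}\le\frac{C_1}p\Big(\delta p+\frac{\eta^2\delta p}\eta\Big)\le\frac12 .$$
It follows that $\sum_iw_{ij}|a_i|^2\ge\eta^2c_0p/2$. The column bound now gives $|b_j|\le C$. By symmetry $|a_i|\le C$, and so $|a|=|b|\asymp\sqrt p$.

*Step 2: $ab'$ is close to $a_*b_*'$.* Suppose that, along a sequence of such samples and points, $\|ab'-a_*b_*'\|_F\ge\epsilon p$ for a fixed $\epsilon>0$. Let $x$ be a fixed linear combination of $a,a_*$, and $z$ one of $b,b_*$. By Step 1 and Lemma S3(b), replacing $(Q,M)$ by $(\bar Q,\bar M)$ changes $\ell_1$ and $\ell_2$ by $O(p^{1.9})$.

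Give the two parameter spaces the squared norms $\sum_i|P_ix_i|^2$ and $\sum_j|R_jz_j|^2$. Pull these back to $\mathbb R^2$ through the maps
$$\theta\mapsto(\theta_1a+\theta_2a_*)/\sqrt p,\qquad\theta\mapsto(\theta_1b+\theta_2b_*)/\sqrt p,$$
and pull $\bar Q$ back to $\mathbb R^2\otimes\mathbb R^2$. Along a subsequence, all three forms converge.

After factoring out null vectors, we obtain two Euclidean spaces of dimension at most two. By A3, the limit of $\bar Q$ has spectrum in $[1,\kappa]$. The four vectors representing $a,a_*,b,b_*$ are nonzero, and both criticality conditions hold exactly in the limit. Lemma S4 contradicts the choice of $\epsilon$. Thus $\|ab'-a_*b_*'\|_F=o(p)$, uniformly over second-order critical points.

*Step 3: uniqueness.* By Step 2, we can rescale each such point by a factor of modulus $\asymp1$ so that $a_*'a=|a_*|^2$. Then
$$|a-a_*|+|b-b_*|=o(\sqrt p),\qquad\max_i|a_i|+\max_j|b_j|\le C.$$
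These properties hold at every point $(a,b)$ of the segment joining two such points. Their difference $(x,z)$ satisfies $a_*'x=0$. On this segment,
$$Q(x(b-b_*)')\le|x|^2\max_i\Big(\sum_j\xi_{ij}^2\Big)^{1/2}\Big(\sum_j|b_j-b_{*j}|^4\Big)^{1/2}=o(p)|x|^2,$$
and similarly $Q((a-a_*)z')=o(p)|z|^2$. By Lemma S3(b),
$$Q(ab',xz')-x'Mz=\bar Q(ab'-a_*b_*',xz')+O(p^{0.9})|x||z|=o(p)|x||z|.$$
Together with Lemma S3(b) and (c), these bounds give
$$\ell_2=\bar Q(xb_*'+a_*z')+o(p)(|x|^2+|z|^2)\ge cp(|x|^2+|z|^2),$$
where the last step uses $a_*'x=0$. Two distinct critical points would therefore be joined by a segment on which $L$ is strictly convex, which is impossible. A minimizer exists because $w_{\min}>0$. ∎

We now turn to the construction of spurious minima. Fix $m\ge1$, an interior site $s=(i_0,j_0)$ and unit vectors $u,v$. Put
$$g_i=\min_{|x|=1}|\chi_{ij_0}(x,v)|^2,\qquad\tilde g_j=\min_{|z|=1}|\chi_{i_0j}(u,z)|^2.$$
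Both $T-2k_1$ and $T-2k_2$ are at least 3. Lemma S1 therefore gives $\mathbb P(g_i\le r)+\mathbb P(\tilde g_j\le r)\le Cr^{3/2}$. Since $|\hat x_i|\le|y_{ij_0}|g_i^{-1/2}$, and likewise for $\hat z_j$, Hölder's inequality yields
$$\mathbb E|\hat x_i|^{5/2}+\mathbb E|\hat z_j|^{5/2}\le C.\tag{S1.2}$$
Let $\hat x^f,\hat z^f$ be obtained from $\hat x,\hat z$ by setting to zero the blocks with $|i-i_0|\le2k_1$ and $|j-j_0|\le2k_2$.

For a constant $N\ge2$, let $\varepsilon=N^{-2}p^{-1/2}$. Call $(s,u,v)$ a *seed* if:

1. $|\chi_s(u,v)|\le\varepsilon$;
2. the patch at $s$ has norm at most $C_2$;
3. $|\chi_s(\dot u,v)+\chi_s(u,\dot v)|\ge|(\dot u,\dot v)|$ for all $\dot u\perp u$ and $\dot v\perp v$.

Call a seed *regular* if, in addition:

4. $\sum_{i\ne i_0}g_i^{-5/4}+\sum_{j\ne j_0}\tilde g_j^{-5/4}\le C_2p$;
5. $|(\hat x^f)'\bar M\hat z^f|\ge c_2p^2$.

By Taylor expansion, there is a constant $r_0>0$ such that, for every seed and all unit $\tilde u,\tilde v$,
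$$|\chi_s(\tilde u,\tilde v)|\ge r/2-\varepsilon\quad\text{whenever }r=|(\tilde u,\tilde v)-(u,v)|\le r_0.\tag{S1.3}$$

**Lemma S6.** *Let A4 hold. There are $c_2,C_2$, independent of $N$, with the following property. If $m\in\{1,2,3\}$, then with probability tending to one at least $c_Np^{2-m/2}$ sites carry a regular seed. If $m=4$, the probability that a regular seed exists has positive lower limit.*

*Proof.* *Step 1: candidate directions.* The density of the data at any one site is bounded by a constant times a fixed nondegenerate Gaussian density. Under the latter, $\hat x_i$ is almost surely continuous at each fixed $v$ and is bounded in $L^{5/2}$. It is therefore $L^1$-continuous in $v$, and the same holds for $\hat z_j$. Thus the functions $h_s$ are equicontinuous, uniformly in $s$ and $p$.

By A4, we can choose $cp^2$ interior sites with disjoint patches, and for each a ball of fixed radius in the product of spheres, such that on this ball $|h_s|\ge c$ and all coordinates of $u,v$ have modulus at least $c$. Let $\mathcal N_s$ be a maximal $\varepsilon$-separated subset of the ball. Its size is of order $\varepsilon^{-2k_1-2k_2}$. We consider only $(u,v)\in\mathcal N_s$.

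*Step 2: seeds are plentiful.* Conditions 1 and 3 involve disjoint sets of orthonormal coordinates of the patch. Condition 1 restricts $T$ coordinates to a ball of radius $\sqrt T\varepsilon$. Condition 3 asks that a $T\times(2k_1+2k_2)$ matrix of other coordinates have least singular value at least $\sqrt T$. It holds on a nonempty open set.

Hence, if $C_2$ is large and the $\tilde Y$-part of the patch is bounded, each net point is a seed with conditional probability at least $c\varepsilon^T$ given $\tilde Y$. For every $\tilde Y$, condition 1 has conditional probability at most $C\varepsilon^T$.

By (S1.3), two seeds at one site that are within distance $r_0$ are within distance $4\varepsilon$. So each net contains at most $C$ seeds. A site with bounded $\tilde Y$-part therefore carries a seed with conditional probability at least $c\varepsilon^m$. By (G2), outside an event of probability $o(1)$, the number of sites with a seed conditionally dominates a binomial variable with mean of order $p^2\varepsilon^m\asymp p^{2-m/2}$.

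*Step 3: condition 4 rarely fails.* Condition on $\tilde Y$ and $\chi_s(u,v)$. The vectors $W_{t-1}[\,\cdot\,,J_{j_0}]v\in\mathbb R^{p_1}$ are then independent Gaussians with covariance $I-\bar u\bar u'$, where $\bar u$ is $u$ extended by zeros.

For $i\ne i_0$, the set $I_i$ omits an index of $I_{i_0}$. The restriction of this covariance to $I_i$ is therefore at least $cI$. By Lemma S1, the variables $g_i^{-5/4}$ have uniformly bounded conditional moments of order $11/10$.

These variables are independent within each residue class modulo $4k_1+1$, because the sets $I_i$ in a class are disjoint and at most one meets $I_{i_0}$. The same reasoning applies to $\tilde g_j$. By the weak law of large numbers, for large $C_2$ condition 4 fails with conditional probability $o(1)$, uniformly.

*Step 4: condition 5 rarely fails.* For jointly Gaussian vectors, the correlation between square-integrable functions of them is at most their largest canonical correlation (Kolmogorov and Rozanov, 1960). With (G1), (S1.2) and the Cauchy–Schwarz inequality, this gives
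$$\sum_{j,l}\|\operatorname{Cov}(\hat z_j,\hat z_l)\|_F\le Cp^{3/2}.$$
Hence $\mathbb E|\bar M(\hat z^f-\mathbb E\hat z^f)|^2\le Cp^{5/2}$, and similarly for $\hat x^f$. It follows that
$$\mathbb E\big|(\hat x^f)'\bar M\hat z^f-p_1p_2h_s(u,v)\big|\le Cp^{7/4}.$$
For small $c_2$, condition 5 thus fails with probability $o(1)$. It involves no entry of the patch at $s$, so it is independent of condition 1 given $\tilde Y$.

By Steps 3 and 4, each net point is an irregular seed with probability $o(\varepsilon^T)$. The expected number of irregular seeds is therefore $o(p^{2-m/2})$. Markov's inequality and Step 2 finish the proof. ∎

**Lemma S7.** *Let $1\le m\le4$. Suppose that the conclusions of Lemma S3 hold, that $w_{\min}>0$, and that $\max|y_{ijt}|\le\log p$. If $N$ is a sufficiently large constant and $p$ is large, each regular seed yields a local minimum satisfying (3.1). It also yields a nonempty open set of starts whose iterates all satisfy (3.1). Different sites yield different local minima.*

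*Proof.* In this proof, all vectors $x$, including $\hat x$, have block $i_0$ set to zero. All vectors $z$ have block $j_0$ set to zero. Define
$$[x]^2=\sum_i|\chi_{ij_0}(x_i,v)|^2\ge\sum_ig_i|x_i|^2,\qquad[z]^2=\sum_j|\chi_{i_0j}(u,z_j)|^2.$$
Condition 4 gives $g_i\ge cp^{-4/5}$ for $i\ne i_0$ and $\sum_{i\ne i_0}g_i^{-1}\le Cp$. Consequently
$$\sum_i|x_i|\le C\sqrt p\,[x],\quad|x|\le Cp^{2/5}[x],\quad[\hat x]^2\le Cp,\quad|\hat x|^2\le Cp\log^2p,\quad|\hat x_i|\le Cp^{2/5}\log p.\tag{S1.4}$$
The same bounds hold for $z$ and $\hat z$.

*Step 1: $|x'Mz|\le Cp[x][z]$.* For $\bar M$ this follows from (S1.4), since its blocks are bounded. For $M-\bar M$, split $x=x^++x^-$, where $x^+$ retains the blocks with $g_i\ge p^{-1/20}$. By condition 4,
$$|x^+|\le p^{1/40}[x],\qquad\sum_i|x_i^-|\le Cp^{1/2-1/160}[x].$$
Split $z$ likewise. The $(+,+)$ term is at most $p^{0.95}[x][z]$ by Lemma S3(b). The blocks of $M-\bar M$ are $O(\log^2p)$, so the other terms are $o(p)[x][z]$.

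*Step 2: a sign that persists near $(\hat x,\hat z)$.* By (S1.4) and Lemma S3(b), $\hat x'M\hat z=(\hat x^f)'\bar M\hat z^f+o(p^2)$. Replacing $v$ by $-v$ changes the sign of $\hat x$ and preserves conditions 1–5. We may therefore assume that $\hat x'M\hat z\le-c_2p^2/2$.

Put $D=[x-\hat x]^2+[z-\hat z]^2$. By Step 1, there are positive constants $\delta,c_3,C_3$, independent of $N$, such that
$$-C_3p^2\le x'Mz\le-c_3p^2\quad\text{whenever }D\le\delta p.\tag{S1.5}$$

*Step 3: a trapping region.* When $a_{i_0}$ and $b_{j_0}$ are nonzero, use the scale-invariant coordinates
$$\sigma=|a_{i_0}||b_{j_0}|,\quad\tilde u=\frac{a_{i_0}}{|a_{i_0}|},\quad\tilde v=\frac{b_{j_0}}{|b_{j_0}|},\quad x_i=|b_{j_0}|a_i,\quad z_j=|a_{i_0}|b_j,$$
for $i\ne i_0$ and $j\ne j_0$. The blocks of $ab'$ are $\sigma\tilde u\tilde v'$ at $s$, $x_i\tilde v'$ in its column, $\tilde uz_j'$ in its row, and $x_iz_j'/\sigma$ elsewhere. Let $\mathcal D$ be the closed set defined by
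$$\sigma\ge p,\qquad D\le\delta p,\qquad|(\tilde u,\tilde v)-(u,v)|\le p^{-1/2}.$$

On $\mathcal D$, (S1.4) gives
$$\sum_i|\chi_{ij_0}(x_i,\tilde v-v)|^2\le Cp^{4/5}\log^2p=o(p).$$
The residual vector of the column has norm $O(\sqrt p)$. Replacing $\tilde v$ by $v$ there changes the loss by $o(p)$, and the same holds for the row. Put $L_1=L_0-[\hat x]^2-[\hat z]^2$. Uniformly on $\mathcal D$,
$$L=L_1+|y_s-\sigma\chi_s(\tilde u,\tilde v)|^2+D+\frac{Q(xz')}{\sigma^2}-\frac{2x'Mz}\sigma+o(p).\tag{S1.6}$$

By (S1.5), each of the four terms following $L_1$ is nonnegative. There are three boundary faces.

- If $\sigma=p$, the last term is at least $2c_3p$.
- If $D=\delta p$, the second term equals $\delta p$.
- If $|(\tilde u,\tilde v)-(u,v)|=p^{-1/2}$, then (S1.3) gives $\sigma|\chi_s(\tilde u,\tilde v)|\ge\sqrt p/4$. The first term is then at least $p/16-o(p)$.

Thus $L\ge L_1+c_4p$ on the boundary, with $c_4$ independent of $N$.

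Now take the interior point $(\sigma,\tilde u,\tilde v,x,z)=(Np,u,v,\hat x,\hat z)$. There $Q(\hat x\hat z')\le Cp^2\log^6p$, so
$$L\le L_1+p/N^2+2C_3p/N+o(p)<L_1+c_4p$$
for large $N$. The loss attains its minimum on $\mathcal D$, because $w_s>0$ and all coordinates other than $\sigma$ are bounded. The minimizer is interior, so it is a local minimum of $L$.

*Step 4: properties of the region.* By (S1.6), $L\ge L_0-Cp$ on $\mathcal D$. Scale so that $|a_{i_0}|=1$. Then $|a|\ge1$ and
$$|a'a_*|\le C\Big(1+\sigma^{-1}\sum_i|x_i|\Big)\le C.$$
With the symmetric bound for $b$, this proves (3.1) throughout $\mathcal D$.

By (S1.4), every block of $ab'$ other than the one at $s$ has norm $O(p^{0.9})$, whereas $\sigma\ge p$. The regions of different sites are therefore disjoint.

Finally, each update of Algorithm 1 moves along a segment on which $L$ does not increase. Iterates starting in the nonempty open set $\mathcal D\cap\{L<L_1+c_4p\}$ cannot cross the boundary. The projection of this set onto either factor is the required set of starts. ∎

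We can now prove the results of Section 3.

**Proof of Proposition 1.** (a) With $S=B_*\otimes A_*$, the covariance of $\operatorname{vec}(Y_t)$ is $\sum_{n\ge0}S^n(S')^n$. Its spectrum lies in $[1,(1-\rho^2)^{-1}]$. Take all $P_i$ and $R_j$ to be identity matrices.

(b) The parameter set is open and star-shaped. Put $\phi(\theta_1,\theta_2)=\hat\alpha(\theta_1)\hat\beta(\theta_2)$. By bandedness and the geometric series in (a), local covariances converge to those of the same model on $\mathbb Z^2$ as the distance to the boundary grows. The limiting lag-$l$ covariances are Fourier coefficients of $\phi^l/(1-|\phi|^2)$, so they are real analytic in $(\alpha,\beta)$.

The single-site estimators are integrable under every nondegenerate Gaussian law. Their expectations are therefore real analytic in the local covariance matrix. Let $u,v$ be the coordinate vectors at offsets $k_1,k_2$. Then $h_s(u,v)$ converges to a real analytic function $h(\alpha,\beta)$, uniformly over sites at distance at least $\min(p_1,p_2)/4$ from the boundary.

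It remains to show that $h$ is not identically zero. Consider
$$y_{ijt}=\vartheta\,y_{i+k_1,j+k_2,t-1}+e_{ijt},\qquad0<\vartheta<1.$$
The regressors defining $\hat z_j$ lie in row $i_0+k_1$. They are independent of all innovations in row $i_0$, so $\mathbb E\hat z_j=\vartheta v$. Similarly $\mathbb E\hat x_i=\vartheta u$. Hence $h=\vartheta^3/(1-\vartheta^2)\ne0$, and the zero set of $h$ is null. ∎

**Proof of Proposition 2.** Positivity for $m\ge1$ follows from Lemma S1. By (G2), any fixed nonempty open set of interior patch values contains an observed patch with probability tending to one. Neighborhoods of zero give $w_{\min}\to0$.

If $m\le0$, choose a patch value for which $\chi(u,v)=0$ at some $(u,v)$ and the derivative of $\chi$ along the spheres maps onto $\mathbb R^T$. This is possible because $T\le2k_1+2k_2$. By the implicit function theorem, all nearby patch values have weight zero. ∎

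**Proof of Theorem 3.1.** Combine Lemmas S2(a) and S5, and note that $\|B_*\otimes A_*\|_F\ge cp$. ∎

**Proof of Theorem 3.2.** The hypotheses of Lemma S7 hold with probability tending to one. Combine Lemmas S6 and S7 with (S1.1). ∎

**Proof of Theorem 3.3.** The first assertion follows from Lemmas S2(a) and S5. The second follows from Lemmas S6 and S7 and (S1.1). ∎

**Proof of Corollary 3.1.** We follow the saddle-avoidance strategy of Lee et al. (2019). The iteration need not be invertible, so we must also check that preimages of null sets are null.

By symmetry, assume $p_1\le p_2$ and $k_1\le k_2$. Then $M$ has full row rank almost surely. Indeed, its minors are polynomials in the data, and the rank is full when $Y_{T-1}=Y_T=[I,0]$ and the other $Y_t$ vanish. Fix a sample for which $M$ has full row rank, $w_{\min}>0$ and $L$ is benign.

Define positive definite matrices by $x'H_1(b)x=Q(xb')$ and $z'H_2(a)z=Q(az')$. The updates are
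$$F_1(b)=H_1(b)^{-1}Mb,\qquad F_2(a)=H_2(a)^{-1}M'a .$$
Since $a'MF_2(a)>0$ for $a\ne0$, the vector $a^+=F_1(F_2(a))$ is nonzero. Thus $\Phi(a)=a^+/|a^+|$ is an odd analytic self-map of the unit sphere.

By the Borsuk–Ulam theorem, $\Phi$ is onto. By Sard's theorem, it has a regular point. By analyticity, almost every point is regular, so preimages of null sets are null. The same argument applies to $b\mapsto F_1(b)/|F_1(b)|$ off $\ker M$. This map is already onto when restricted to the unit sphere of $(\ker M)^\perp$, and $F_1$ is rational. It therefore suffices to treat the orbits of $\Phi$.

Let $f(a)=\min_bL(a,b)$, which is analytic near the sphere. With $H_1=H_1(F_2(a))$ we have $\nabla f(a)=2H_1(a-a^+)$. Hence, for some $\gamma>0$ depending on the sample,
$$f(a)-f(\Phi a)\ge(a-a^+)'H_1(a-a^+)\ge\gamma\,|\nabla f(a)|\,|\Phi a-a|.$$
Also, $f(\Phi a)=f(a)$ forces $a^+=a$. Bounded sequences satisfying these two descent conditions for an analytic function converge (Absil et al., 2005, Theorem 3.2, whose proof is local). So each orbit converges to some $\bar a$ for which $(\bar a,F_2(\bar a))$ is critical.

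If this point is not the global minimizer, its Hessian $\mathcal H$ has a negative eigenvalue, because $L$ is benign. The Jacobian of $F_1\circ F_2$ there is $\mathcal H_{11}^{-1}\mathcal H_{12}\mathcal H_{22}^{-1}\mathcal H_{21}$. It is diagonalizable with nonnegative eigenvalues, and by the Schur complement criterion one of them exceeds 1. Its radial eigenvalue is 1, so $D\Phi(\bar a)$ also has an eigenvalue exceeding 1.

Take a small neighborhood of $\bar a$, with coordinates that diagonalize $D\Phi(\bar a)$. If the expanding component of the difference of two orbits dominates the remaining component, it continues to dominate and grows geometrically while both orbits stay in the neighborhood. The points whose orbits never leave therefore lie on a Lipschitz graph of positive codimension.

Countably many such neighborhoods cover all these limits $\bar a$. The preimages of the corresponding graphs under the iterates of $\Phi$ form a null set, and every other orbit converges to the global minimizer. ∎
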